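\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\TA}{\mathbb{A}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ic}[1]{\llbracket #1\rrbracket}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\pomdp}{\textsc{Pomdp}}
\newcommand{\dpomdp}{\textsc{Det-Pomdp}}

\title{Smoothed Complexity Bounds for Deterministic\\
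Partially Observed Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Deterministic Partially Observed Markov Decision Process (\dpomdp), only the initial
state is uncertain, and the cost of Dynamic Programming is governed by the number of
reachable beliefs. With $n$ states, of which $s$ are initially possible,
\citet{vessaire} bounded this number by $(1+n)^s$ in general, and by about $2^s n$ for their
subclass of Separated \dpomdp s. Both bounds are exponential. We ask what is left of them
when the observation mapping is slightly perturbed, for instance by putting the same
visible mark on a small random fraction of the states. For stationary models with a fixed
number of controls, the two classes behave in opposite ways. For Separated \dpomdp s, with
high probability, the factor $2^s$ drops to a power of~$s$, whatever the horizon. Dynamic
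Programming is then an exact polynomial algorithm. We determine the best power up to a
universal constant factor. For general \dpomdp s, the exponent~$s$ only drops to
$s^{1-(\kappa+o(1))/\ln\ln s}$, with a constant~$\kappa$ that we identify, and the problem
remains NP-hard.
\end{abstract}

\section{Introduction}

A Partially Observed Markov Decision Process (\pomdp) describes the control of a system
whose state is seen only through a sensor. It can be solved by Dynamic Programming (DP) on
beliefs, which are the conditional distributions of the state \citep{astrom}, but the
problem is PSPACE-hard \citep{pt}. Tractability has to come from additional structure.

One may look for this structure in the sensor. \citet{golowich} and \citet{dobson} obtain
approximately optimal policies in quasipolynomial time under observability and decodability
conditions. These conditions require at least a constant fraction as many observations as
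there are states. One may also look for it in the dynamics. When transitions and
observations are deterministic (\dpomdp), finitely many beliefs are reachable
\citep{littman,bonet}. If there are $n$~states and the initial belief charges $s$ of them,
the horizon-free bounds of \citet{vessaire} on the number of reachable beliefs are
\begin{equation}
  (1+n)^s \quad\text{for \dpomdp s,}\qquad
  1+(2^s-s)\,n \quad\text{for Separated \dpomdp s.}
  \label{eq:known}
\end{equation}
The second class, which they introduced, contains the systems whose controls act by
translations. They also showed that the second bound is attained.

In their extremal example, the sensor tests a single state of a cycle, so that the
hypotheses on the initial state can be discarded one at a time. This is a very special
sensor, and it suggests our question. \emph{Do the exponentials in~\eqref{eq:known} survive
a small random perturbation of the observation mapping?} We let an adversary choose the
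\dpomdp. Each state then receives a random tag, once and for all, and the sensor also
reports the tag of the current state. A heavily biased bit is enough for a tag.

This is a smoothed analysis in the spirit of \citet{spielman}. Combining a worst-case
transition graph with random state labels is an idea from automata theory. It goes back to
\citet{tb}, and was used for learning automata by \citet{freund} and \citet{angluin}. Other
works take the transitions themselves to be random, in order to study determinization
\citep{carayol} or minimality \citep{carrasco}, or perturb the rewards of fully observed
deterministic games \citep{loff}. To our knowledge, the number of reachable beliefs under
random labels has not been studied. The difficulty is that tags are not fresh noise. The
same tag is read many times and under many hypotheses, and the controls may be chosen in view
of all the tags, over an arbitrarily long horizon.

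\medskip

We proceed in the following order. Sect.~\ref{sec:model} sets up the model.
Sect.~\ref{sec:general} deals with general \dpomdp s and Sect.~\ref{sec:separated} with
Separated ones. Sect.~\ref{sec:grid} applies the results to the localization of a robot in a
perturbed gridworld. The technical lemmata and the proofs of the two upper bounds are
gathered in Appendix~\ref{sec:appendix}.

Our main contribution is Theorem~\ref{th:separated}: in a tagged Separated \dpomdp, the
factor~$2^s$ is replaced by a power of~$s$. Hence DP solves the problem exactly in polynomial
time, for all costs and constraints (Corollary~\ref{cor:dp}). Theorem~\ref{th:exponent} gives
the order of the best power. For general \dpomdp s, we find the sharp tagged version of the
first bound in~\eqref{eq:known} (Theorem~\ref{th:general} and
Proposition~\ref{prop:general_tight}), and it is still almost exponential. Neither tags alone
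nor separation alone removes NP-hardness (Propositions~\ref{prop:hard_general}
and~\ref{prop:hard_separated}).

\section{Formulation of \dpomdp s with random tags}
\label{sec:model}

We first recall the objects of \citet{vessaire}, in the stationary case, and then add the
tags. We write $\ic{a,b}=\{a,a+1,\dots,b\}$.

\paragraph{Data of a \dpomdp.}
A \dpomdp\ $\cD$ has finite sets $\XX$, $\UU$ and $\OO$ of states, controls and observations,
a dynamics $\varphi:\XX\times\UU\to\XX$, an observation mapping $\beta:\XX\times\UU\to\OO$, an
initial belief $b_0$ on~$\XX$ and a horizon~$T$. The state $x_0$ is drawn from~$b_0$, and
\[
  x_{t+1}=\varphi(x_t,u_t),\qquad o_{t+1}=\beta(x_{t+1},u_t).
\]
The control $u_t$ is a function of $o_1,\dots,o_t$, subject to a constraint
$u_t\in\UU^{\mathrm{ad}}_t(x_t)$. One minimizes the expectation of
$\sum_{t<T}\mathcal{L}_t(x_t,u_t)+\mathcal{K}(x_T)$. Costs and constraints may depend on time,
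but $\varphi$ and $\beta$ do not. When we only count beliefs, costs and constraints play no
role and we allow $T=\infty$. Throughout,
\[
  n=|\XX|,\qquad k=|\UU|\ge2,\qquad S=\operatorname{supp}(b_0),\qquad s=|S|\ge2 .
\]

\paragraph{Reachable beliefs.}
A \emph{history} is a sequence $h=(u_0,o_1,\dots,u_{t-1},o_t)$ with $1\le t\le T$. A state
$x_0$ \emph{survives}~$h$ if its trajectory under these controls produces these observations.
We set $\phi^h(x_0)=x_t$ in that case, and $\phi^h(x_0)=\partial$ otherwise, where
$\partial\notin\XX$ is a cemetery point. The belief after~$h$ is the image of $b_0$ by
$\phi^h$, conditioned on~$\XX$. By convention, it is the Dirac mass at~$\partial$ if no state
of~$S$ survives. We denote by $\cR$ the set of these \emph{reachable beliefs}.

The belief after $h$ depends only on the restriction $\phi^h|_S$. Our upper bounds count
these restrictions, and our lower bounds count supports. DP solves the problem with
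$O(T\,|\cR|\,k\,|\OO|)$ belief updates \citep[Sect.~3]{vessaire}.

\begin{definition}[{\citealp[Sect.~4]{vessaire}}]
  \label{def:separated}
  A \dpomdp\ is \emph{Separated} if, whenever two states $x,y$ both survive two histories
  $h,h'$,
  \[
    \phi^h(x)=\phi^{h'}(x)\implies\phi^h(y)=\phi^{h'}(y).
  \]
  It has \emph{separated dynamics} if any two compositions of between $1$ and $T$ mappings
  $\varphi(\cdot,u)$ that agree at one state are equal.
\end{definition}

A \dpomdp\ with separated dynamics is Separated, whatever $\beta$ is. Translations of a
finite group are the basic example.

\paragraph{Random tags.}
We fix a real number $\lambda$ with $0<\lambda\le\ln2$, which measures the size of the
perturbation.

\begin{definition}
  A \emph{$\lambda$-tagging} is a family $\xi=(\xi(x))_{x\in\XX}$ of independent random
  variables, with values in a finite set~$\TA$, such that $\PP(\xi(x)=a)\le e^{-\lambda}$ for
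  all $x$ and~$a$. The \emph{tagged} \dpomdp\ $\cD^\xi$ is obtained from~$\cD$ by replacing
  $\beta$ with
  \[
    \beta^\xi(x,u)=\big(\beta(x,u),\xi(x)\big).
  \]
  Its set of reachable beliefs is denoted by $\cR^\xi$.
\end{definition}

The tags are drawn after $\cD$ is chosen, and they are part of the data given to the
decision-maker. Thus $\cD^\xi$ is an ordinary \dpomdp, and from now on $\PP$ refers to the
draw of the tags. Our lower bounds use the \emph{binary} $\lambda$-tagging, in which
$\xi(x)=0$ with probability $e^{-\lambda}$ and $\xi(x)=1$ otherwise. For small~$\lambda$, it
marks about a fraction~$\lambda$ of the states. For $\lambda=\ln 2$, the tags are fair bits. A
set of states is \emph{clean} if all its tags are~$0$.

\section{Complexity analysis for tagged \dpomdp s}
\label{sec:general}

In \S\ref{sec:general_upper}, we bound the number of reachable beliefs of an arbitrary tagged
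\dpomdp. In \S\ref{sec:general_lower}, we show that the bound is sharp and that the problem
stays hard. We set
\[
  \kappa=\frac{\lambda}{k-1}.
\]

\subsection{Bound on the number of reachable beliefs}
\label{sec:general_upper}

\begin{theorem}
  \label{th:general}
  Fix $k$, $\lambda$ and $c<\kappa$. There exists $s_0$ such that, for every \dpomdp\ with
  $k$~controls and $s\ge s_0$, and every $\lambda$-tagging, we have with probability at least
  $1-1/s$
  \[
    |\cR^\xi|\le(1+n)^{s^{1-c/\ln\ln s}} .
  \]
\end{theorem}

The proof is in Appendix~\ref{sec:proof_general}. The constant $\kappa$ arises as follows.
Under a given sequence of controls, the trajectories that visit fewer than $r$ states have
only about $r^{(k-1)r}$ possible shapes, and those with the same shape move in step. Among the
other trajectories, at most a fraction $e^{-\lambda r}$ is expected to match the observed tags.
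The two effects balance when $r^{(k-1)r}$ is close to~$s$.

\subsection{Existence of \dpomdp s that resist tagging}
\label{sec:general_lower}

We use two classical facts. First, the proportion of pairs in the alternating group $\Alt(v)$
that generate it tends to~$1$ as $v\to\infty$ \citep{dixon}. Second, let $G$ be a nonabelian
finite simple group, and let $g^1,\dots,g^s\in G^{\UU}$ be generating tuples of~$G$, no two of
which are related by an automorphism of~$G$. Then the $k$ elements $(g^1_u,\dots,g^s_u)$,
$u\in\UU$, generate~$G^s$ \citep{hall}.

\begin{proposition}
  \label{prop:general_tight}
  Fix $k$, $\lambda$ and $c>\kappa$. For every large enough~$s$, there is a \dpomdp\ with
  $k$~controls, $n\le s\ln s$ and $T=\infty$ such that, for the binary $\lambda$-tagging, we
  have with probability at least $1-1/s$
  \[
    |\cR^\xi|\ge(1+n)^{s^{1-c/\ln\ln s}} .
  \]
\end{proposition}

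\begin{proof}
  Let $v$ be the least integer such that $(v!)^{k-1}\ge2^{k+1}s$. Then
  $v\sim\ln s/((k-1)\ln\ln s)$. For large~$s$, the group $\Alt(v)$ has $v!$ automorphisms and
  at least $\frac12(v!/2)^k$ generating $k$-tuples. We can therefore choose $g^1,\dots,g^s$ as
  in Hall's theorem. We take a constant~$\beta$ and
  \[
    \XX=\ic{1,s}\times\ic{1,v},\qquad S=\ic{1,s}\times\{1\},\qquad
    \varphi\big((l,p),u\big)=\big(l,g^l_u(p)\big).
  \]
  As $\Alt(v)^s$ is finite, each of its elements is a nonempty product of the generators.
  Hence, for every $(p_l)\in\ic{1,v}^s$, some sequence of controls sends $(l,1)$ to $(l,p_l)$
  for all~$l$. If only zero tags are observed along this sequence, the support of the belief
  meets each clean row $\{l\}\times\ic{1,v}$ exactly in $(l,p_l)$. So
  $|\cR^\xi|\ge v^B\ge 2^B$, where $B$ is the number of clean rows.

  The variable $B$ is binomial with mean
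  $\mu=se^{-\lambda v}=s^{1-(\kappa+o(1))/\ln\ln s}$. By Chernoff's inequality, $B\ge\mu/2$
  except with probability at most $e^{-\mu/8}\le1/s$. We conclude because
  $2\log_2(1+n)=s^{o(1)/\ln\ln s}$.
\end{proof}

The obstacle is not specific to DP, nor to long horizons.

\begin{proposition}
  \label{prop:hard_general}
  Let $e^{-\lambda}$ be rational. Suppose that a polynomial-time algorithm has the following
  property: for every \dpomdp\ $\cD$ with two controls and a horizon written in unary, on
  input $\cD^\xi$ it returns the optimal value of $\cD^\xi$ with probability at least $2/3$
  over the binary $\lambda$-tagging. Then $\mathrm{NP}\subset\mathrm{BPP}$.
\end{proposition}

\begin{proof}
  We decide whether a graph with $N\ge2$ vertices and at least one edge has a vertex cover of
  size at most~$K$, where $1\le K\le N$. Name the vertices by binary words of length
  $\ell=\lceil\log_2N\rceil$. Take $\UU=\{0,1\}$ and $T=K\ell$, and view a sequence of controls
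  as $K$ blocks of $\ell$ bits.

  For each edge~$f$, we build an automaton with $4\ell+1$ states. It stores the position in
  the current block, and the set of endpoints of~$f$ whose names agree with the block so far.
  At the end of a block, it enters an absorbing state \textsf{ok} if this set is nonempty, and
  restarts otherwise. Let $\XX$ be the disjoint union of $5N\,2^{4\ell+1}$ copies of each
  automaton, which is of polynomial size. Let $b_0$ be uniform on the starting states, and let
  $\beta$ be constant. The only cost is a final cost, equal to~$0$ on the states \textsf{ok}
  and to~$1$ elsewhere.

  A copy is clean with probability at least $2^{-4\ell-1}$. So every edge has a clean copy,
  except with probability at most $N^2e^{-5N}<1/100$. If a cover of size at most~$K$ exists,
  spelling it out costs~$0$. Conversely, suppose that a policy costs~$0$ and that every edge
  has a clean copy. The controls applied when only zero tags are observed drive every clean
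  copy to \textsf{ok}, so the vertices that they name form a cover. Drawing the tags and
  running the algorithm thus decides the instance with probability at least $2/3-1/100$.
\end{proof}

\section{Tagged Separated \dpomdp s and complexity of Dynamic Programming}
\label{sec:separated}

In \S\ref{sec:sep_upper}, we state the polynomial bound and its consequences. In
\S\ref{sec:sep_lower}, we show that its exponent has the right order. In
\S\ref{sec:assumptions}, we examine the assumptions.

\subsection{A polynomial bound}
\label{sec:sep_upper}

\begin{theorem}
  \label{th:separated}
  Consider a Separated \dpomdp, a $\lambda$-tagging and $\delta\in(0,1)$. With probability at
  least $1-\delta$,
  \begin{equation}
    |\cR^\xi|\le1+\delta^{-2/\lambda}\;s^{\,7k/\lambda+30(\ln k)/\lambda^2}\;n .
    \label{eq:separated}
  \end{equation}
  If $\beta$ is constant, the exponent of $s$ can be replaced by $45(\ln k)/\lambda^2$.
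\end{theorem}

The proof is in Appendix~\ref{sec:proof_separated}. It follows one surviving trajectory until
it has visited $r=O(\ln s)$ distinct states, which may take arbitrarily long. By separation,
the belief depends on the set of transitions used by this trajectory, but not on their order
or multiplicity. This leaves polynomially many beliefs in the first phase. At the end of this
phase, the tags have reduced the support to $O(\ln s)$ points, simultaneously for all
histories. From then on, the counting argument behind~\eqref{eq:known} only costs a factor
$2^{O(\ln s)}n$.

\begin{corollary}
  \label{cor:dp}
  Fix $k$ and $\lambda$. Consider a Separated \dpomdp\ with $k$ controls and a finite horizon,
  and a $\lambda$-tagging. On an event of probability at least $1-\delta$, which does not
  depend on the costs and constraints, DP solves $\cD^\xi$ exactly with
  $T\,n\,|\OO|\,|\TA|\,(s/\delta)^{O(1)}$ belief updates.
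\end{corollary}

\begin{proof}
  Insert~\eqref{eq:separated} in the complexity estimate recalled in Sect.~\ref{sec:model}.
\end{proof}

When the dynamics is separated, we can perturb the sensor itself instead of adding a component
to it. The bound is then at most quasipolynomial even if the number of controls grows.

\begin{corollary}
  \label{cor:table}
  Consider a \dpomdp\ with separated dynamics in which the entries $\beta(x,u)$ are independent
  random variables, each taking any given value with probability at most $e^{-\lambda}$. With
  probability at least $1-\delta$,
  \[
    |\cR|\le1+\delta^{-2/\lambda}\,s^{45(\ln k)/\lambda^2}\,kn .
  \]
  This applies, with $\lambda=\sigma/2$, when each entry of an arbitrary observation mapping is
  independently replaced, with probability~$\sigma>0$, by a uniform element of~$\OO$, where
  $|\OO|\ge2$.
\end{corollary}

\begin{proof}
  Take $\XX\times\UU$ as the state set, with the dynamics $((x,u'),u)\mapsto(\varphi(x,u),u)$,
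  which is again separated, and with a fixed initial second coordinate. Use a constant
  observation mapping and the tags $\xi(x,u)=\beta(x,u)$. The beliefs of the original problem
  are the marginals of the new ones, so the second part of Theorem~\ref{th:separated} gives the
  bound. For the last claim, each value has probability at most $1-\sigma/2\le e^{-\sigma/2}$.
\end{proof}

\subsection{Tightness of the exponent}
\label{sec:sep_lower}

Let $\gamma(k,\lambda)$ be the infimum of the real numbers $g$ such that
\[
  \sup\,\PP\big(|\cR^\xi|>s^g\,n\big)\longrightarrow0\qquad\text{as } s\to\infty .
\]
The supremum is over all Separated \dpomdp s with $k$ controls and $|S|=s$, and over all
$\lambda$-taggings. It turns out that both terms of the exponent in~\eqref{eq:separated} are
needed.

\begin{theorem}
  \label{th:exponent}
  For all $k\ge2$ and $0<\lambda\le\ln2$,
  \[
    \frac16\Big(\frac k\lambda+\frac{\ln k}{\lambda^2}\Big)
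    \le1+\gamma(k,\lambda)\le
    30\Big(\frac k\lambda+\frac{\ln k}{\lambda^2}\Big).
  \]
  Moreover, for fixed $\lambda$, we have $\gamma(k,\lambda)\sim(k\ln2)/\lambda$ as
  $k\to\infty$.
\end{theorem}

\begin{proof}
  The upper bound follows from Theorem~\ref{th:separated} with $\delta=1/\ln s$. With the
  same~$\delta$, Proposition~\ref{prop:parametric} in the Appendix gives, for every
  $\eta\in(0,1]$,
  \begin{equation}
    \gamma\le1+\frac{(1+\eta)\ln2}{\lambda}\Big(k+1+\frac{14\ln k}{\eta\lambda}\Big).
    \label{eq:gamma_upper}
  \end{equation}
  For the lower bounds, we use the binary tagging, $T=\infty$ and $\UU=\ic{0,k-1}$. We fix
  $\eta\in(0,1)$ and set $w=\lfloor(1-\eta)(\ln s)/\lambda\rfloor$. A set of $w$ states is then
  clean with probability at least $s^{\eta-1}$. We use the following fact twice.
  \begin{quote}
    $(*)$ Take disjoint sets of $w$ states, indexed by $l\in\ic{1,s}$, and an integer
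    $q=O(\ln s)$. With probability tending to~$1$, every residue modulo~$q$ is that of the index
    of a clean set.
  \end{quote}
  Indeed, the probability of failure is at most $q\exp(-\lfloor s/q\rfloor s^{\eta-1})$.

  \medskip\noindent\textbf{First construction.}
  Let $\XX=\ic{1,s}\times\ZZ_w$ and $S=\ic{1,s}\times\{0\}$. Control~$0$ adds~$1$ to the second
  coordinate, and the other controls do nothing. This dynamics is separated. Let $q=(k-1)w+1$,
  and let $\iota$ be a bijection from $\ZZ_w\times\ic{1,k-1}$ to the nonzero residues
  modulo~$q$. We set $\beta((l,p),u)=1$ if $u\ne0$ and $l\equiv\iota(p,u)\pmod q$, and
  $\beta=0$ otherwise. In other words, control $u\neq0$ at position~$p$ tests the residue
  $\iota(p,u)$.

  By $(*)$, we may assume that every residue has a clean row $\{l\}\times\ZZ_w$. Go once around
  $\ZZ_w$, test any chosen set of nonzero residues, and observe only zeros. The residues
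  represented in the final support are exactly the untested ones. Hence
  $|\cR^\xi|\ge2^{(k-1)w}$, whereas $n=s^{1+o(1)}$. Letting $\eta\to0$, we get
  \begin{equation}
    1+\gamma\ge\frac{(k-1)\ln2}{\lambda}.
    \label{eq:lower1}
  \end{equation}

  \medskip\noindent\textbf{Second construction.}
  Here the controls are used to choose a clean cycle among many. Let
  $q=\lfloor(1-\eta)w(\ln k)/\lambda\rfloor$. The states are the pairs $(v,l)$, where $v$ is a
  word over~$\UU$ of length $|v|\le w$, with $l\in\ic{1,s}$ if $|v|<w$ and $l\in\ZZ_q$ if
  $|v|=w$. The set $S$ consists of the states whose word is empty. If $|v|<w$, control~$u$ sends
  $(v,l)$ to $(vu,l)$, and $l$ is reduced modulo~$q$ when $|vu|=w$. If $|v|=w$, control~$0$
  adds~$1$ to~$l$, and the other controls do nothing. So each word of length~$w$ carries a cycle
  of $q$~states. The observation $\beta((v,l),u)$ consists of the word~$v$ and of a bit, which
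  is~$1$ if and only if $|v|=w$, $l=0$ and $u\ne0$.

  We check separation. Let $(v,l)$ and $(v',l')$ survive a common history. If $v=v'$, the two
  trajectories keep equal words. Their second coordinates are $l$ and $l'$ before the cycle, and
  differ by $l'-l$ modulo~$q$ on the cycle. If $v\ne v'$, the words must become equal after one
  step. Then one of them has length~$w$, the other is its prefix of length $w-1$, and the first
  control is the missing letter. From time~$1$ on, the trajectories are on the same cycle, with
  an offset that does not depend on the history. In both cases, the position of one trajectory
  determines that of the other, as required by Definition~\ref{def:separated}.

  Each of the $k^w$ cycles is clean with probability $e^{-\lambda q}\ge k^{-(1-\eta)w}$. So,
  with probability tending to~$1$, some word $v$ has a clean cycle. Condition on the tags of the
  cycles, and fix such a word. We apply $(*)$ to the $s$ paths that lead from $S$ to this cycle,
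  the cycle itself being excluded. After spelling~$v$, with all observed bits and tags equal to
  zero, the support then contains $(v,l)$ for every $l\ne0$. Now go once around the cycle. Each
  of these $q-1$ points can be removed or kept when it passes through~$0$, by applying
  control~$1$ or not. Hence $|\cR^\xi|\ge2^{q-1}$, whereas $n\le(s+q)k^w$. Letting $\eta\to0$,
  we get
  \begin{equation}
    1+\gamma\ge\frac{\ln2\,\ln k}{\lambda^2}-\frac{\ln k}{\lambda}.
    \label{eq:lower2}
  \end{equation}

  \medskip\noindent\textbf{Conclusion.}
  Since $(k-1)\ln2\ge\ln k$, adding \eqref{eq:lower1} and~\eqref{eq:lower2} gives
  $1+\gamma\ge\frac{\ln2}2(\ln k)/\lambda^2$. Also, \eqref{eq:lower1} gives
  $1+\gamma\ge\frac{\ln2}2k/\lambda$. We average these two inequalities and use
  $(\ln2)/4>1/6$. The asymptotic equivalence follows from \eqref{eq:gamma_upper}
  and~\eqref{eq:lower1}.
\end{proof}

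\subsection{Role of the assumptions}
\label{sec:assumptions}

By Sect.~\ref{sec:general}, separation cannot be dropped from Corollary~\ref{cor:dp}. The tags
cannot be dropped either, as is shown by a test-selection reduction of a classical kind
\citep[compare][]{hyafil}.

\begin{proposition}
  \label{prop:hard_separated}
  Computing the optimal value of an untagged \dpomdp\ with separated dynamics, two controls and
  a horizon written in unary is NP-hard.
\end{proposition}

\begin{proof}
  Take a graph with vertex set $\ic{1,N}$ and nonempty edge set~$F$. Let
  $\XX=(F\cup\{\emptyset\})\times\ZZ_{N+1}$ and $T=N+1$, and let $b_0$ be uniform on the states
  $(f,0)$. Both controls $0$ and $1$ add~$1$ to the second coordinate. The observation
  $\beta((f,p),u)$ is~$1$ if $u=1$ and $p\in f$, and is~$0$ otherwise. Thus, at a time $t<N$,
  control~$1$ tests the vertex $t+1$. A test costs~$1$ if $f=\emptyset$, and nothing otherwise.
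  At time~$N$, the control is a guess of whether $f=\emptyset$, and a wrong guess costs $N+1$.

  Testing a vertex cover~$C$ allows a correct guess, at expected cost $|C|/s$. Conversely, let
  $C$ be the set of vertices tested by a policy when $f=\emptyset$. This policy costs at least
  $|C|/s$. If $C$ misses an edge, this edge and $\emptyset$ lead to the same guess, and the
  policy costs at least $(N+1)/s$. So $s$ times the optimal value is the minimum size of a
  vertex cover.
\end{proof}

\begin{remark}
  Stationarity is needed in Theorem~\ref{th:separated}. Take the identity dynamics on
  $\XX=S=\ic{1,n}$, and a time-dependent sensor with which control~$1$ at time~$t$ tests whether
  $x=t+1$. Then every nonempty clean set is the support of a reachable belief.
\end{remark}

\begin{remark}
  A factor $\delta^{-\Theta(1/\lambda)}$ is also needed. Take the cyclic example of
  \citet{vessaire}, in which one control rotates $\ZZ_n$ and the other tests one state, with
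  $S=\XX$. With probability $p=e^{-\lambda n}$ the whole cycle is clean, and then
  $|\cR^\xi|\ge2^n=p^{-(\ln2)/\lambda}$. In particular, for $\lambda<\ln2$, the expectation of
  $|\cR^\xi|$ can be exponential.
\end{remark}

\section{Application to localization in a perturbed gridworld}
\label{sec:grid}

\citet{tovey} proved that finding near-optimal localization plans in gridworlds is NP-hard. They
also observed experimentally that gridworlds with random obstacles are easy for greedy methods.
On a torus, Theorem~\ref{th:separated} shows that a slight perturbation of any gridworld makes
even exact optimization polynomial.

The cells of $\ZZ_N^2$, with $N\ge2$, are independently free or blocked. The probabilities may
depend on the cell, and are at most $e^{-\lambda}$. For instance, one may start from an arbitrary
map and flip each cell with probability $1-e^{-\lambda}$. A robot knows the resulting map, and
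starts from a uniformly distributed free cell. At each time, including time~$0$, it senses the
status of its cell and of the four adjacent cells. It then moves to an adjacent free cell. It is
\emph{localized} when its belief is a Dirac mass.

\begin{proposition}
  Let $n=N^2$. With probability at least $1-\delta$, the robot has at most
  $1+\delta^{-2/\lambda}n^{1+63/\lambda^2}$ reachable beliefs. On this event, for
  fixed~$\lambda$, one can decide in time polynomial in $n/\delta$ whether some plan always
  localizes the robot. One can also compute such a plan that minimizes the expected, or the
  worst-case, number of moves.
\end{proposition}

\begin{proof}
  Consider the auxiliary \dpomdp\ on $\ZZ_N^2$ with the four unit translations as controls, no
  constraints, a constant~$\beta$, a uniform initial belief on all cells and $T=\infty$. Its
  dynamics is separated, and the status of the cells is a $\lambda$-tagging. In a history of the
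  robot, replace each sensing operation by eight moves, to each adjacent cell and back. This
  gives a history of the tagged auxiliary model with the same survivors and the same total
  displacement, hence with the same belief. The bound follows from the second part of
  Theorem~\ref{th:separated}, as $45\ln4<63$.

  Moves are bijections. So, if a belief is repeated along a branch of a plan, no hypothesis has
  been discarded in between, and the intermediate moves can be deleted. It is therefore enough
  to run DP on the reachable beliefs, with a horizon equal to their number, taking an expectation
  or a maximum over the observations.
\end{proof}

\section{Conclusion}

In the worst case, Separated and general \dpomdp s both have exponentially many reachable
beliefs, and both are NP-hard. A small random perturbation of the observations sets them apart,
as summarized in Table~\ref{tab:summary}. The Separated class becomes polynomial, while the
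general class stays almost exponential.

\begin{table}[htbp]
  \centering
  \renewcommand{\arraystretch}{1.4}
  \begin{tabular}{|c|c|c|}
    \hline
    Class & Without tags & With tags, with high probability\\
     & \citep{vessaire} & (as $s\to\infty$)\\
    \hline\hline
    \dpomdp & $(1+n)^s$ & $(1+n)^{s^{1-(\kappa+o(1))/\ln\ln s}}$, \ $\kappa=\lambda/(k-1)$\\
     & & Theorem~\ref{th:general}, Proposition~\ref{prop:general_tight}\\
    \hline
    Separated \dpomdp & $1+(2^s-s)\,n$
      & $s^{\gamma+o(1)}\,n$, \ $1+\gamma=\Theta\big(k/\lambda+(\ln k)/\lambda^2\big)$\\
     & & Theorems~\ref{th:separated} and~\ref{th:exponent}\\
    \hline
  \end{tabular}
  \caption{Horizon-free bounds on the number of reachable beliefs of stationary models}
  \label{tab:summary}
\end{table}

As usual in smoothed analysis, it is the perturbed problem that is solved. The exponents are
large when $\lambda$ is small, and Theorem~\ref{th:exponent} shows that this is unavoidable for
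the class as a whole. We have not determined the best exponent in the more special setting of
Corollary~\ref{cor:table}.

\appendix

\section{Appendix}
\label{sec:appendix}

We prove two lemmata in \S\ref{sec:lemmata}, then Theorem~\ref{th:general} in
\S\ref{sec:proof_general} and Theorem~\ref{th:separated} in \S\ref{sec:proof_separated}.

\subsection{Technical lemmata}
\label{sec:lemmata}

We use the following case of the generalized H\"older inequality of \citet{finner}. Let
$f_1,\dots,f_p$ be nonnegative functions of a finite family of independent random variables,
each variable being an argument of at most $r$ of the functions. Then
\begin{equation}
  \EE\Big[\prod_jf_j\Big]\le\prod_j\big(\EE[f_j^r]\big)^{1/r}.
  \label{eq:finner}
\end{equation}
The first lemma limits the number of endpoints of trajectories that read the same tags. The
trajectories may overlap and merge. Inequality~\eqref{eq:tail} in its proof is a form of the tail
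bound for read-$r$ families of \citet{gavinsky}.

\begin{lemma}
  \label{lem:tags}
  Let $\xi$ be a $\lambda$-tagging. Let $Z$ be a fixed set of at most $m$ tuples
  $z=(z_1,\dots,z_r)$, each made of $r$ distinct states, such that
  \begin{equation}
    z_a=z'_a\implies z_r=z'_r\qquad\text{for all } z,z'\in Z \text{ and } a\in\ic{1,r}.
    \label{eq:merge}
  \end{equation}
  Write $\xi(z)=(\xi(z_1),\dots,\xi(z_r))$ and, for $\alpha\in\TA^r$, let
  $N(\alpha)=|\{z_r:\ z\in Z,\ \xi(z)=\alpha\}|$. Then, for every real $J\ge\max(r,e)$,
  \[
    \PP\Big(\max_\alpha N(\alpha)\ge J\Big)\le
    m\Big(\frac{e\,m\,e^{-\lambda r}}{J}\Big)^{J/r-1}.
  \]
\end{lemma}

\begin{proof}
  Fix $\alpha$, and let $\mu(\alpha)=\sum_{z\in Z}\PP(\xi(z)=\alpha)$. We claim that
  \begin{equation}
    \PP\big(N(\alpha)\ge J\big)\le\big(e\mu(\alpha)/J\big)^{J/r}.
    \label{eq:tail}
  \end{equation}
  This is clear if $\mu(\alpha)=0$ or $\mu(\alpha)\ge J$. Otherwise, let
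  $\theta=J/\mu(\alpha)>1$. For $y\in\XX$, let $I_y$ be the indicator of the event that some
  $z\in Z$ satisfies $z_r=y$ and $\xi(z)=\alpha$. Then $N(\alpha)=\sum_yI_y$ and
  $\sum_y\EE[I_y]\le\mu(\alpha)$. By~\eqref{eq:merge}, all the tuples that contain a given state
  in a given position have the same last entry. So each tag is an argument of at most $r$ of
  the~$I_y$, and \eqref{eq:finner} gives
  \[
    \EE\big[\theta^{N(\alpha)/r}\big]\le\prod_y\big(1+(\theta-1)\EE[I_y]\big)^{1/r}
    \le e^{\theta\mu(\alpha)/r}=e^{J/r}.
  \]
  Markov's inequality yields~\eqref{eq:tail}.

  The entries of a tuple are distinct, so $\mu(\alpha)\le me^{-\lambda r}$. Moreover,
  $\sum_\alpha\mu(\alpha)\le m$. As $J\ge r$, the sum of~\eqref{eq:tail} over~$\alpha$ is at most
  $(em/J)(e\,m\,e^{-\lambda r}/J)^{J/r-1}$. We conclude with $J\ge e$.
\end{proof}

A \emph{walk} is a sequence $x_1,u_1,x_2,\dots,u_{t-1},x_t$ with $x_{j+1}=\varphi(x_j,u_j)$. Its
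\emph{vertex set} is $\{x_1,\dots,x_t\}$ and its \emph{edge set} is $\{(x_j,u_j):1\le j<t\}$. The
walk of an initial state under the controls $u_0,\dots,u_{t-1}$ is its trajectory from time~$1$ to
time~$t$. We leave out time~$0$ because Definition~\ref{def:separated} only involves nonempty
histories. The second lemma is the standard count of rooted connected subgraphs.

\begin{lemma}
  \label{lem:walks}
  The walks that start from a given state and have at most $r$ vertices have at most $2^{kr}$
  different edge sets, and at most $(ek)^r$ different vertex sets.
\end{lemma}

\begin{proof}
  Order $\UU$, and explore the edge set by breadth-first search from~$x_1$. At each vertex, write
  $k$ bits telling which outgoing edges are present, and pad the result with zeros to
  length~$kr$. Since $\varphi$ is known, this word determines the edge set. For the vertex set, do
  the same with only the edges by which the vertices other than $x_1$ are first entered. The word
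  then has fewer than $r$ ones, and $\sum_{j\le r}\binom{kr}{j}\le(ek)^r$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}
\label{sec:proof_general}

Let $r\ge2$ be an integer, to be chosen at the end. A \emph{diagram} $\Gamma$ consists of a
control~$u_0$ and of a partial mapping $g:\ic{1,v}\times\UU\to\ic{1,v}$, with $v\le r$, under
which every index can be reached from~$1$. It is \emph{full} if $v=r$ and the index~$r$ can be
reached from every index. There are at most $D=k(r+1)^{kr}$ diagrams.

A state $l\in S$ \emph{realizes} $\Gamma$ if there are distinct states $z_1(l),\dots,z_v(l)$ such
that
\[
  z_1(l)=\varphi(l,u_0),\qquad
  z_{g(a,u)}(l)=\varphi\big(z_a(l),u\big)\quad\text{whenever $g(a,u)$ is defined.}
\]
These states are then unique. The set $S_\Gamma$ of realizers does not depend on the tags. Two
realizers are \emph{twins} if they give the same value to $\beta^\xi(z_1(\cdot),u_0)$ and to each
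$\beta^\xi(z_{g(a,u)}(\cdot),u)$. This is an equivalence relation on~$S_\Gamma$, and twins have
the same tag $\xi(z_a(\cdot))$ for every~$a$.

\paragraph{Step 1: twin classes have few endpoints.}
Let $\Gamma$ be full. The tuples $z(l)$, $l\in S_\Gamma$, satisfy~\eqref{eq:merge}, because an
equality at index~$a$ propagates along a path from $a$ to~$r$. Set
\[
  J_0=r\ln(es^2D),\qquad J_\Gamma=e^2|S_\Gamma|e^{-\lambda r}+J_0 .
\]
With $m=|S_\Gamma|$ and $J=J_\Gamma$, the bound of Lemma~\ref{lem:tags} is at most
$se^{1-J_0/r}=1/(sD)$. Hence, with probability at least $1-1/s$,
\begin{equation}
  |z_r(C)|\le J_\Gamma\quad\text{for every full diagram $\Gamma$ and every twin class
  $C\subset S_\Gamma$.}
  \label{eq:good}
\end{equation}
We assume~\eqref{eq:good} from now on.

\paragraph{Step 2: a sequence of controls produces few diagrams.}
Fix $u_0,\dots,u_{t-1}$. Follow the walk of $l\in S$, and stop it as soon as $r$ distinct states
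have appeared, or at time~$t$ if this never happens. Number its states in order of first
appearance. This gives a sequence of indices $\pi=(\pi_1,\dots,\pi_{t_\pi})$, the \emph{shape}
of~$l$. Together with~$u_0$, the relations $g(\pi_j,u_j)=\pi_{j+1}$, for $1\le j<t_\pi$, define a
diagram $\Gamma(\pi)$. This diagram is full if $\pi$ ends with~$r$. Otherwise, it has fewer than
$r$ indices and $t_\pi=t$.

A state of shape~$\pi$ realizes $\Gamma(\pi)$. Conversely, the trajectory of a realizer~$l$ is at
$z_{\pi_j}(l)$ at each time $j\in\ic{1,t_\pi}$, so $l$ has shape~$\pi$. Therefore the sets
$S_{\Gamma(\pi)}$, for the shapes $\pi$ that occur, form a partition of~$S$.

We count these shapes. At each time $j<t_\pi$ at which the pair $(\pi_j,u_j)$ occurs for the first
time, write the symbol ``new'' if $\pi_{j+1}$ is a new index, and write the number $\pi_{j+1}$
otherwise. At the other times, $\pi_{j+1}$ is forced by the past. So, the controls being fixed,
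the resulting word determines~$\pi$. If $\pi$ has $v$ distinct indices, the word has at most $kv$
symbols, of which $v-1$ are ``new''. It thus has length at most~$kr$ and contains at most
$(k-1)r+1$ numbers. The number of shapes is at most
\[
  M=2^{kr+1}\,r^{(k-1)r+1}.
\]

\paragraph{Step 3: encoding of $\phi^h|_S$.}
Let $h$ be a history of $\cD^\xi$, and consider the shapes produced by its controls. Let $C_\pi$
be the set of states of shape~$\pi$ that survive the first $t_\pi$ steps of~$h$. The first $t_\pi$
observations of a realizer of $\Gamma(\pi)$ list the values that appear in the definition of
twins, each at least once, in an order that does not depend on the realizer. So $C_\pi$ is either
empty or a twin class.

For each nonempty $C_\pi$, we record $\Gamma(\pi)$, one element of~$C_\pi$ and the last index
of~$\pi$. There are at most $(1+Dsr)^M$ such lists of records. The list determines the
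sets~$C_\pi$, and $\phi^h=\partial$ on the rest of~$S$. If $\Gamma(\pi)$ is not full, the list
also determines $\phi^h$ on~$C_\pi$, as $\phi^h(l)=z_{\pi_t}(l)$. If $\Gamma(\pi)$ is full, then
for $l\in C_\pi$ the value $\phi^h(l)\in\XX\cup\{\partial\}$ depends only on $z_r(l)$.
By~\eqref{eq:good} and the partition property, at most $e^2se^{-\lambda r}+MJ_0$ such values
remain to be specified. We obtain
\begin{equation}
  |\cR^\xi|\le(1+Dsr)^M\,(1+n)^{e^2se^{-\lambda r}+MJ_0}.
  \label{eq:general_count}
\end{equation}

\paragraph{Step 4: choice of $r$.}
Choose $c'$ with $\max(c,0)<c'<\kappa$, and let $r=\lceil c'\ln s/(\lambda\ln\ln s)\rceil$. Then
$M=s^{c'/\kappa+o(1)}$, $\ln D=O(\ln s)$ and $J_0=O(\ln^2s)$. By~\eqref{eq:general_count},
\[
  \log_{1+n}|\cR^\xi|\le e^2s^{1-c'/\ln\ln s}+s^{c'/\kappa+o(1)},
\]
where the $o(1)$ depends only on $s$, $k$, $\lambda$ and~$c'$. As $c<c'<\kappa$, the right-hand
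side is at most $s^{1-c/\ln\ln s}$ for large~$s$. \qed

\subsection{Proof of Theorem~\ref{th:separated}}
\label{sec:proof_separated}

We first prove a version with a free parameter, which also gives~\eqref{eq:gamma_upper}.

\begin{proposition}
  \label{prop:parametric}
  Consider a Separated \dpomdp, a $\lambda$-tagging, $\delta\in(0,1)$ and $\eta\in(0,1]$. Set
  \[
    r=\Big\lceil\frac{(1+\eta)\ln s}{\lambda}\Big\rceil,\qquad
    J=r+\frac{2}{\eta\lambda}\Big(7r\ln k+\ln\frac1\delta\Big),\qquad
    P=skr\,2^{kr}.
  \]
  With probability at least $1-\delta$, we have $|\cR^\xi|\le1+P\,2^Jn$. If $\beta$ is constant,
  the same holds with $P=skr\,(ek)^r$.
\end{proposition}

\begin{proof}
  For $i,l\in S$, we define a partial mapping $\tau_{il}$ from $\XX$ to~$\XX$. We set
  $\tau_{il}(x)=y$ if $i$ and $l$ both survive some history of the \emph{untagged} model, which
  sends $i$ to~$x$ and $l$ to~$y$. By Definition~\ref{def:separated}, $y$ is unique. The mapping
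  $\tau_{il}$ is injective, since $\tau_{li}$ is its inverse, and it does not depend on the tags.

  From now on, histories and the mappings $\phi^h$ refer to~$\cD^\xi$. Suppose that $i$ and $l$
  both survive a history~$h$. They then survive every prefix of~$h$ with the tags erased. So,
  whenever the walk of~$i$ is at~$x$, the walk of~$l$ is at $\tau_{il}(x)$. Let $W$ and $E$ be the
  vertex set and the edge set of the walk of~$i$. Writing $x^+=\varphi(x,u)$, we get
  \begin{align}
    &\xi(\tau_{il}(x))=\xi(x) &&\text{for all } x\in W, \label{eq:same_tags}\\
    &\varphi(\tau_{il}(x),u)=\tau_{il}(x^+)\quad\text{and}\quad
     \beta^\xi(\tau_{il}(x^+),u)=\beta^\xi(x^+,u) &&\text{for all } (x,u)\in E.
     \label{eq:same_edges}
  \end{align}

  \medskip\noindent\textbf{Step 1: the first phase.}
  We call $\phi^h|_S$ an \emph{early} mapping if some $i\in S$ survives~$h$ with a walk that has
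  at most $r$ vertices. We show that there are at most $P$ early mappings.

  We claim that $\phi^h|_S$ is determined by~$i$, the first control~$u_0$, the edge set~$E$ and
  the last state~$x$ of the walk of~$i$. Let $h'$ be another history that $i$ survives, with the
  same $u_0$, $E$ and~$x$. Let $l\in S$ survive~$h$. The two histories have the same first step,
  so $l$ survives the first step of~$h'$. In each later step of~$h'$, the walk of~$i$ uses an edge
  of~$E$. By~\eqref{eq:same_edges} and induction, the walk of~$l$ along~$h'$ is the image by
  $\tau_{il}$ of the walk of~$i$, and it produces the same observations. Hence $l$ survives~$h'$,
  and $\phi^{h'}(l)=\tau_{il}(x)=\phi^h(l)$. Exchanging $h$ and~$h'$ proves the claim. By
  Lemma~\ref{lem:walks}, there are at most $s\cdot k\cdot2^{kr}\cdot r$ early mappings.

  If $\beta$ is constant, the walk of every $l\in S$ is the image by $\tau_{il}$ of the walk
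  of~$i$, and $l$ survives if and only if \eqref{eq:same_tags} holds. So $W$ can replace~$E$ in the
  claim, and $(ek)^r$ can replace~$2^{kr}$ in the count.

  \medskip\noindent\textbf{Step 2: supports at the end of the first phase.}
  We show that the following holds with probability at least $1-\delta$.
  \begin{quote}
    $(**)$ If some $i\in S$ survives a history $h$ with a walk that has exactly $r$ vertices,
    then $\phi^h|_S$ takes fewer than $J$ values in~$\XX$.
  \end{quote}
  A \emph{skeleton} is a tuple $(i,W,x,\omega)$ with the following properties. First, $i\in S$,
  and $W$ is the vertex set, of size~$r$, of a walk that starts from $\varphi(i,u_0)$ for
  some~$u_0$. Second, $x\in W$, and $\omega:W\setminus\{x\}\to\UU$ is such that iterating
  $y\mapsto\varphi(y,\omega(y))$ leads from any point of~$W$ to~$x$ without leaving~$W$. By
  Lemma~\ref{lem:walks}, the number of skeletons is at most
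  $s\cdot k(ek)^r\cdot r\cdot k^{r-1}=sr(ek^2)^r$.

  Given a skeleton, enumerate $W$ as $w_1,\dots,w_r$ with $w_r=x$. Let $Z$ be the set of tuples
  $(\tau_{il}(w_1),\dots,\tau_{il}(w_r))$, for the states $l\in S$ such that $\tau_{il}$ is defined
  on~$W$ and
  \begin{equation}
    \varphi\big(\tau_{il}(y),\omega(y)\big)=\tau_{il}\big(\varphi(y,\omega(y))\big)
    \qquad\text{for all } y\in W\setminus\{x\}.
    \label{eq:equivariance}
  \end{equation}
  The set $Z$ does not depend on the tags. Each tuple has distinct entries, since $\tau_{il}$ is
  injective. By~\eqref{eq:equivariance}, an equality $\tau_{il}(y)=\tau_{il'}(y)$ propagates from
  $y$ to~$x$, so \eqref{eq:merge} holds. We have $J\ge\max(r,e)$, and the choice of~$r$ gives
  $se^{-\lambda r}\le e^{-\eta\lambda r/2}$. By Lemma~\ref{lem:tags} with $m=s$, the probability
  that $\max_\alpha N(\alpha)\ge J$ for some skeleton is at most
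  \[
    sr(ek^2)^r\cdot s\,e^{-\eta\lambda(J-r)/2}
    \le(32k^2)^r\,k^{-7r}\,\delta\le\delta .
  \]
  Here we used $s\le e^{\lambda r}\le2^r$, $r\le2^r$, $e\le4$ and $k\ge2$.

  Suppose that this event does not occur, and let $h$ and $i$ be as in $(**)$. Let $W$ be the
  vertex set of the walk of~$i$, and let $x$ be its last state. For $y\in W\setminus\{x\}$, let
  $\omega(y)$ be the control applied at the last visit to~$y$. The time of last visit strictly
  increases from $y$ to $\varphi(y,\omega(y))$, so $(i,W,x,\omega)$ is a skeleton.
  By~\eqref{eq:same_edges}, every $l\in S$ that survives~$h$ gives a tuple of~$Z$, whose last entry
  is $\phi^h(l)$. By~\eqref{eq:same_tags}, all these tuples have the same tags
  $\alpha=(\xi(w_1),\dots,\xi(w_r))$. Hence $\phi^h|_S$ takes at most $N(\alpha)<J$ values
  in~$\XX$.

  \medskip\noindent\textbf{Step 3: the second phase.}
  This step is the counting argument of \citet{vessaire}, applied to a small support. Assume
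  $(**)$. Let $\psi=\phi^h|_S$ be neither early nor identically~$\partial$. The walk of a survivor
  then has more than $r$ vertices, so it has exactly $r$ vertices along some prefix $h'$ of~$h$.
  The mapping $\psi'=\phi^{h'}|_S$ is early, and takes fewer than $J$ values in~$\XX$.

  Choose a set $A\subset S$, depending only on~$\psi'$, that contains exactly one preimage of each
  of these values. States with the same image by~$\psi'$ have the same image by~$\psi$, and
  $\psi=\partial$ wherever $\psi'=\partial$. So $\psi$ is determined by $\psi'$ and $\psi|_A$. In
  turn, $\psi|_A$ is determined by the nonempty set $A'\subset A$ of states that survive~$h$ and by
  the image of the first element~$a$ of~$A'$, for a fixed order on~$S$. Indeed,
  $\psi(l)=\tau_{al}(\psi(a))$ for all $l\in A'$. Each early mapping thus accounts for at most
  $(2^J-1)n$ other mappings. Adding the mapping identically equal to~$\partial$, we obtain
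  \[
    |\cR^\xi|\le1+P+P(2^J-1)n\le1+P\,2^Jn. \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:separated}]
  We take $\eta=1$ in Proposition~\ref{prop:parametric}. As $\ln s\ge\ln2\ge\lambda$, we have
  $r\le3(\ln s)/\lambda$. Since $42\ln2<30$,
  \[
    2^{J-r}\le\delta^{-2/\lambda}\,s^{30(\ln k)/\lambda^2}.
  \]
  It remains to bound $P\,2^r$. From $s\le2^r$, $kr\le2^{kr}$ and $9\ln2<7$, we get
  $P\,2^r\le2^{3kr}\le s^{7k/\lambda}$, which proves~\eqref{eq:separated}. If $\beta$ is constant,
  we get instead
  \[
    P\,2^r\le(32k^2)^r\le k^{7r}\le s^{21(\ln k)/\lambda}\le s^{15(\ln k)/\lambda^2},
  \]
  because $21\lambda\le21\ln2<15$.
\end{proof}

\end{document}
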